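\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=2.6cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cf}{\mathcal{F}}
\newcommand{\ct}{\mathcal{T}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator*{\esssup}{ess\,sup}

\title{The number of exercise dates in non-linear multiple stopping: one, two, or unboundedly many}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textit{Abstract:}
We study non-linear multiple stopping with additive reward and Bermudan strategies, for a position which can be divided into arbitrarily many equal rights. We ask how many distinct exercise dates are needed to approach the value, in the worst case over grids and bounded rewards. We show that the answer is one, two or infinity, and we characterize each case. This holds for time-consistent evaluations with two time indices, under growth, continuity and uniform strict monotonicity conditions, in any filtration carrying a Brownian motion. The answer two is caused by horizon risk and never occurs with a single time index. For Brownian $g$-evaluations with a Lipschitz driver, bounded at the origin, one date suffices if and only if $g$ does not depend on $y$ and $g(t,\lambda z)\le\lambda g(t,z)$ for $\lambda\in[0,1]$. In the same class, we determine when $d$ rights are always worth $d$ times one right. For drivers of the form $g(y,z)$, all three cases are described explicitly.

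\section{Introduction}
In the \textbf{linear} multiple stopping problem with additive reward and no refraction period, nothing is lost by exercising all rights together, and $d$ rights are worth $d$ times one right (cf.\ \cite{KQR}). For a \textbf{risk-averse} agent, gradual exercise can be strictly better. This has been studied in diffusion models in \cite{HH} and \cite{GH}, the latter explaining exercise in blocks by a cost of exercising. For $g$-expectations, a sufficient condition for simultaneous exercise is given in \cite[Section 4]{Li}. Grigorova, Quenez and Yuan \cite{GQY2} treat the \textbf{non-linear multiple} stopping problem over the Bermudan strategies of \cite{GQY1}. Their operators $\rho_{S,\tau}$ need not be convex, concave or cash-invariant, and they depend on the horizon $\tau$, which is the time of the last exercise (cf.\ \cite{DR} on horizon risk). They observe that the linear formula for the additive reward is lost, and, for translation invariant operators, they replace it by $d$ nested single stopping problems.

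We ask how many of these exercises really have to take place at \textbf{different dates}. Let $N(\rho)$ be the least number of dates which suffices to approach the value of a finely divisible position, for every Bermudan grid and every bounded reward. Our main result is that
\[
N(\rho)\in\{1,2,\infty\}
\]
whenever $\rho$ satisfies the regularity conditions of Section \ref{S2} and the filtration carries a Brownian motion. Thus, if some fixed number of dates always suffices, then two dates do. When $N(\rho)=2$, the value is approached by exercising all rights but one together, the last right serving only to select the horizon. This case does not arise for operators with one time index. Without the condition on the filtration, every finite value of $N(\rho)$ is possible.

The condition which characterizes $N(\rho)=1$ is a conditional form of the \textbf{quasi-star-shapedness} introduced for static risk measures in \cite{HWWX}. For $g$-expectations, convexity, translation invariance and star-shapedness have been related to the driver in \cite{Jiang}, \cite{LRZ}, \cite{SFJ} and \cite{FLRZ}. In particular, a convex $g$-expectation with a Lipschitz driver such that $g(t,y,0)=0$ is cash-invariant \cite{Jiang}. We show that, for Lipschitz drivers bounded at the origin, the much weaker quasi-star-shapedness already forces cash-invariance, with no normalization of $g$. For this we extend the representation of the driver from \cite{BCHMP}, so that the driver can be read at a level different from the current value of the position.

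The paper is organized as follows. Section \ref{S2} sets out the framework. Section \ref{S3} contains the trichotomy: the upper bounds are in Subsection \ref{S31}, and in Subsection \ref{S32} we show that one profitable splitting can be replicated any number of times. Section \ref{S4} is devoted to Lipschitz $g$-evaluations. There we characterize the case of one date and the validity of the linear formula, for which two rights behave differently from three or more. For drivers $g(y,z)$, we also characterize the case of two dates, and show that otherwise $d$ rights may require $d-O(1)$ dates. Section \ref{S5} gives examples. One estimate is proved in the Appendix.

\section{The framework}\label{S2}
We fix $T\in(0,\infty)$ and a probability space with a filtration $(\cf_t)_{t\in[0,T]}$ satisfying the usual conditions. We \textbf{assume} that there is a one-dimensional $(\cf_t)$-Brownian motion $W$. It need not generate the filtration. Relations between random variables hold almost surely, and $\ct$ is the set of stopping times with values in $[0,T]$.

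We use the Bermudan strategies of \cite{GQY1,GQY2}. A \textbf{grid} is a non-decreasing sequence $(\theta_k)_{k\ge0}$ in $\ct$, with $\theta_0=0$ and limit $T$. Given a grid, $\Theta$ is the set of $\tau\in\ct$ such that $\tau(\omega)\in\{\theta_k(\omega):k\geq0\}\cup\{T\}$ for almost all $\omega$, and $\Theta_S\coloneqq\{\tau\in\Theta:\tau\ge S\}$.

\begin{definition}
A \emph{reward} is a family $(\eta(\tau))_{\tau\in\Theta}$, bounded by a constant, such that $\eta(\tau)$ is $\cf_\tau$-measurable and $\eta(\tau)=\eta(\tau')$ on $\{\tau=\tau'\}$.
\end{definition}

As the grid will vary, we consider operators $\rho_{S,\tau}:L^\infty(\cf_\tau)\to L^\infty(\cf_S)$ defined for all $S\le\tau$ in $\ct$. They are assumed to have the following properties.
\begin{itemize}
\item[(i)] $\rho_{S,S}[X]=X$.
\item[(ii)] \emph{(monotonicity)} $\rho_{S,\tau}[X]\le\rho_{S,\tau}[X']$ if $X\le X'$.
\item[(iii)] \emph{(consistency)} $\rho_{S,\nu}[\rho_{\nu,\tau}[X]]=\rho_{S,\tau}[X]$ if $S\le\nu\le\tau$.
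\item[(iv)] \emph{(locality)} If $A\in\cf_S$ and $(S,\tau,X)=(S',\tau',X')$ on $A$, then $\rho_{S,\tau}[X]=\rho_{S',\tau'}[X']$ on $A$.
\item[(v)] \emph{(growth)} For each $R>0$ there is $R'>0$ such that, for all $S\le\tau$, $|\rho_{S,\tau}[\pm R]|\le R'$ and $\rho_{S,\tau}[-R']\le-R$.
\item[(vi)] \emph{(uniform continuity and uniform strict monotonicity)} For each $R>0$ there is an increasing bijection $\varpi_R$ of $[0,\infty)$ such that, for all $S\le\tau$ and $-R\le X\le X'\le R$,
\[
\varpi_R^{-1}\big(E[X'-X|\cf_S]\big)\le\rho_{S,\tau}[X']-\rho_{S,\tau}[X]\le\varpi_R\big(E[X'-X|\cf_S]\big).
\]
\item[(vii)] \emph{(right-continuity)} $\rho_{(S+h)\wedge\tau,\tau}[X]\to\rho_{S,\tau}[X]$ in probability as $h\downarrow0$.
\end{itemize}
Properties (i)--(iv) correspond to the structural assumptions of \cite{GQY2}, with (iv) gathering admissibility and the zero-one laws. Properties (v)--(vii) are our regularity assumptions. They hold for the $g$-evaluations of Section \ref{S4} and the certainty equivalents of Section \ref{S5}. Applying (vi) to $X\wedge X'$ and $X\vee X'$ gives
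\begin{equation}\label{cont}
|\rho_{S,\tau}[X]-\rho_{S,\tau}[X']|\le\varpi_R\big(E[\,|X-X'|\,|\cf_S]\big)\quad\text{if }|X|,|X'|\le R.
\end{equation}

We will also evaluate pay-offs whose horizon may be postponed to $T$. For $S\le\sigma$ and $X\in L^\infty(\cf_\sigma)$, we set
\[
\hat\rho_{S,\sigma}[X]\coloneqq\rho_{S,\sigma}\big[X\vee\rho_{\sigma,T}[X]\big].
\]
Let $\sigma^X$ be equal to $\sigma$ on $\{X\ge\rho_{\sigma,T}[X]\}$ and to $T$ elsewhere. By (i)--(iv), for each stopping time $\tau$ with values in $\{\sigma,T\}$,
\begin{equation}\label{hat}
\rho_{S,\tau}[X]\le\hat\rho_{S,\sigma}[X]=\rho_{S,\sigma^X}[X].
\end{equation}

\section{The number of exercise dates}\label{S3}
Let a grid, a reward $\eta$ and $S\in\Theta$ be given. A \textbf{plan} with $d$ rights is a vector $\pi=(\tau_1,\dots,\tau_d)\in\Theta_S^d$ with $\tau_1\le\dots\le\tau_d$. Its pay-off and its value are
\[
\psi(\pi)\coloneqq\frac1d\sum_{j=1}^d\eta(\tau_j),\qquad J_S(\pi)\coloneqq\rho_{S,\tau_d}[\psi(\pi)].
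\]
This is the additive reward of \cite{GQY2}, normalized so that the whole position has size one. By symmetry, the ordering is no restriction. Let $\#\pi$ be the (random) number of distinct values among $\tau_1,\dots,\tau_d$. With $\pi$ ranging over plans with $d$ rights, we define
\[
V_d(S)\coloneqq\esssup_\pi J_S(\pi),\qquad V_d^k(S)\coloneqq\esssup_{\pi:\ \#\pi\le k\text{ a.s.}}J_S(\pi),
\]
and we set $V_\infty(S)\coloneqq\sup_dV_d(S)$ and $V^k_\infty(S)\coloneqq\sup_dV^k_d(S)$. Note that $V_d^1(S)=V_1(S)$ is the value of the single stopping problem.

\begin{definition}
$N(\rho)$ is the least integer $k\ge1$ such that $V_\infty^k(S)=V_\infty(S)$ for every grid, every reward and every $S\in\Theta$. If there is no such integer, $N(\rho)\coloneqq\infty$.
\end{definition}

We introduce two conditions. Each is required for all $S\le\sigma$ in $\ct$, $m\in L^\infty(\cf_S)$, $X\in L^\infty(\cf_\sigma)$ and $\lambda\in[0,1]$:
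\begin{align}
\rho_{S,\sigma}[(1-\lambda)m+\lambda X]&\le m\vee\rho_{S,\sigma}[X],\tag{C1}\label{C1}\\
\hat\rho_{S,\sigma}[(1-\lambda)m+\lambda X]&\le m\vee\hat\rho_{S,\sigma}[m]\vee\hat\rho_{S,\sigma}[X].\tag{C2}\label{C2}
\end{align}

\begin{theorem}[Trichotomy]\label{T1}
Under the assumptions of Section \ref{S2}, $N(\rho)\in\{1,2,\infty\}$. More precisely:
\begin{itemize}
\item[a)] $N(\rho)=1$ if and only if \eqref{C1} holds.
\item[b)] $N(\rho)\le2$ if \eqref{C2} holds. In this case, $V_\infty(S)$ equals the double stopping value
\[
D(S)\coloneqq\esssup_{\tau,\nu\in\Theta_S,\ \tau\le\nu}\rho_{S,\nu}[\eta(\tau)].
\]
\item[c)] $N(\rho)=\infty$ if \eqref{C2} fails.
\item[d)] If $\rho_{S,\tau}[m]\le m$ for all $S\le\tau$ and $m\in L^\infty(\cf_S)$, then $N(\rho)\ne2$. This is the case when $\rho$ does not depend on its second index.
\end{itemize}
\end{theorem}

\subsection{Reduction to one or two dates}\label{S31}
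\begin{proposition}[Sufficient conditions]\label{P1}
Let $|\eta|\le R$ and $d\ge2$.
\begin{itemize}
\item[a)] Under \eqref{C1}, $V_d(S)=V_1(S)$. For $d=2$, \eqref{C1} is needed only with $\lambda=1/2$.
\item[b)] Under \eqref{C2}, $D(S)-\varpi_R(2R/d)\le V_d^2(S)\le V_d(S)\le D(S)$.
\end{itemize}
\end{proposition}

\begin{proof}
By (iv) and concatenation of stopping times, the two families
\[
\mathcal A_1(S)\coloneqq\{\rho_{S,\tau}[\eta(\tau)]:\tau\in\Theta_S\},\qquad
\mathcal A_2(S)\coloneqq\{\rho_{S,\nu}[\eta(\tau)]:\tau\le\nu\text{ in }\Theta_S\}
\]
are stable under pairwise maximum. By (iii), $\rho_{S,S'}$ maps $\mathcal A_i(S')$ into $\mathcal A_i(S)$ for $S'\in\Theta_S$. For a plan with $d\ge2$ rights, we write $\psi(\pi)=(1-\lambda)m+\lambda X$, where
\[
\lambda=1-1/d,\qquad m=\eta(\tau_1),\qquad X=\psi(\tau_2,\dots,\tau_d).
\]

\noindent\textbf{a)} We show by induction on $d$, for all $S$ at once, that $J_S(\pi)$ is dominated by an element of $\mathcal A_1(S)$. This is clear for $d=1$. For $d\geq 2$, \eqref{C1} gives $\rho_{\tau_1,\tau_d}[\psi(\pi)]\le m\vee\rho_{\tau_1,\tau_d}[X]$. The first term belongs to $\mathcal A_1(\tau_1)$. The second is dominated by an element of $\mathcal A_1(\tau_1)$, by the induction hypothesis. It remains to take the maximum and to apply $\rho_{S,\tau_1}$.

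\medskip\noindent\textbf{b)} We show in the same way that $\hat\rho_{S,\tau_d}[\psi(\pi)]$ is dominated by an element of $\mathcal A_2(S)$. For $d=1$, this follows from \eqref{hat}. For $d\geq2$, \eqref{C2} gives
\[
\hat\rho_{\tau_1,\tau_d}[\psi(\pi)]\le m\vee\hat\rho_{\tau_1,\tau_d}[m]\vee\hat\rho_{\tau_1,\tau_d}[X].
\]
The first two terms belong to $\mathcal A_2(\tau_1)$, by (i) and \eqref{hat}, and the induction hypothesis applies to the third. We conclude as before. As $\rho\le\hat\rho$, we get $V_d(S)\le D(S)$.

Finally, for $\tau\le\nu$ in $\Theta_S$, the plan $(\tau,\dots,\tau,\nu)$ uses at most two dates. By \eqref{cont}, its value is at least $\rho_{S,\nu}[\eta(\tau)]-\varpi_R(2R/d)$.
\end{proof}

For necessary conditions, we will use a one-period problem.

\begin{lemma}\label{L1}
Let $S\le\sigma$, $m\in L^\infty(\cf_S)$ and $X\in L^\infty(\cf_\sigma)$. On the grid $(0,S,\sigma,T,T,\dots)$ there is a reward such that $\eta(S)=m$, $\eta(\sigma)=X$ on $\{S<\sigma\}$, and $V_1(S)\le m\vee\rho_{S,\sigma}[X]$.
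\end{lemma}

\begin{proof}
By (v), there is $R'$ with $\rho_{\sigma,T}[-R']\le X$. We set
\[
\eta(\tau)\coloneqq m\ind_{\{\tau=S\}}+X\ind_{\{S<\tau=\sigma\}}-R'\ind_{\{\tau>\sigma\}}.
\]
Let $\tau\in\Theta_S$. On $\{\tau=S\}$ its value is $m$. On $\{\tau>S\}$, we have $\tau\ge\sigma$ and $\rho_{\sigma,\tau\vee\sigma}[\eta(\tau)]\le X$, so its value is at most $\rho_{S,\sigma}[X]$.
\end{proof}

\subsection{Replication approach}\label{S32}
If \eqref{C2} fails, there is a situation in which it is strictly best to keep an intermediate fraction of the position. We will arrange that, on a rare event, the same situation recurs just afterwards with larger stakes. The event is too rare to alter the first decision, but when it occurs the agent has to reduce the holding again.

We fix $S\le\sigma$, $m\in L^\infty(\cf_S)$ and $\xi\in L^\infty(\cf_\sigma)$. For a stopping time $\nu$ with $S\le\nu\le\sigma$, let
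\[
F_\nu(r)\coloneqq\hat\rho_{\nu,\sigma}[m+r\xi],\qquad r\in[0,1].
\]
By (v) and \eqref{cont}, we can choose versions which are continuous in $r$, with a deterministic modulus of continuity independent of $\nu$. By (iv), the formula remains valid when $r$ is $\cf_\nu$-measurable and takes finitely many values. Given $0<\alpha<\lambda<\beta<1$, we set
\[
\Delta_\nu\coloneqq F_\nu(\lambda)-\Big(m\vee\max_{r\in[0,\alpha]\cup[\beta,1]}F_\nu(r)\Big).
\]
We note two facts:
\begin{equation}\label{facts}
\Delta_{(\nu+h)\wedge\sigma}\to\Delta_\nu\text{ in probability as }h\downarrow0,\qquad\Delta_\nu\le0\text{ on }\{\nu=\sigma\}.
\end{equation}
The first follows from (vii) and the common modulus. For the second, (ii) and (iv) show that $F_\sigma$ is non-decreasing on $\{\xi\ge0\}$ and non-increasing on $\{\xi<0\}$.

\begin{proposition}[Replication]\label{P2}
Suppose that $P(\Delta_S>0)>0$. Let $q_1,\dots,q_n$ be positive rational numbers. Set $s_i\coloneqq q_i/\lambda$, $I_0\coloneqq\{1\}$ and $I_i\coloneqq(\alpha s_i,\beta s_i)$. Assume that
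\begin{equation}\label{nest}
I_{i-1}\subset[q_i,s_i]\qquad\text{for }i=1,\dots,n,
\end{equation}
and that $k+1$ of the sets $I_0,\dots,I_n$ are pairwise disjoint. Then there are a grid with $S\in\Theta$, a reward, and a random variable $\gamma\ge0$ with $P(\gamma>0)>0$, such that
\[
V_d^k(S)+\gamma\le V_d(S)
\]
for every $d$ for which $dq_1,\dots,dq_n$ are integers. Moreover, $V_\infty^k(S)+\gamma\le V_\infty(S)$.
\end{proposition}

\begin{proof}
\textbf{Step 1: the grid and the reward.} Let $R_0\coloneqq\|m\|_\infty+\|\xi\|_\infty(1\vee\max_is_i^{-1})$. By (v), there is $R\ge R_0$ which bounds every evaluation of a random variable bounded by $R_0$. By \eqref{hat}, $R$ also bounds every $F_\nu(r)$. We choose $\eps>0$ such that $A_1\coloneqq\{\Delta_S>3\eps\}$ has positive probability, and then $p>0$ such that $\varpi_R(2Rp)\le\eps$.

We construct stopping times $S=S_1\le\dots\le S_n\le\sigma$ and events $A_1\supset\dots\supset A_n$ of positive probability, such that
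\begin{equation}\label{rare}
A_i\in\cf_{S_i},\qquad A_i\subset\{\Delta_{S_i}>3\eps\},\qquad P(A_{i+1}|\cf_{S_i})\le p.
\end{equation}
Suppose that $S_i$ and $A_i$ are given. By \eqref{facts}, there is $h>0$ such that, with $S_{i+1}\coloneqq(S_i+h)\wedge\sigma$, the event $A'\coloneqq A_i\cap\{\Delta_{S_{i+1}}>3\eps\}$ has positive probability. On $A'$ we have $S_{i+1}=S_i+h<\sigma$, again by \eqref{facts}. We divide $\R$ into finitely many intervals, each of $\mathcal N(0,h)$-measure at most $p$. For one of them, say $H$, the event
\[
A_{i+1}\coloneqq A'\cap\{W_{S_{i+1}}-W_{S_i}\in H\}
\]
has positive probability. The strong Markov property of $W$ gives the last part of \eqref{rare}. We also put $A_{n+1}\coloneqq\emptyset$ and $S_{n+1}\coloneqq\sigma$.

The grid is given by $\theta_1\coloneqq S$, $\theta_i\coloneqq S_i\ind_{A_i}+\sigma\ind_{A_i^c}$ for $2\le i\le n+1$, and $\theta_i\coloneqq T$ for $i\ge n+2$. The reward is
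\[
\eta(\tau)\coloneqq m\ind_{\{\tau\ge S\}}+\xi\,\ind_{\{\tau\ge\sigma\}}\sum_{i=1}^n s_i^{-1}\ind_{A_i\setminus A_{i+1}}.
\]
Thus, on $A_i\setminus A_{i+1}$, the dates available from $S$ on are $S_1<\dots<S_i<\sigma\le T$. The reward is $m$ at the first $i$ of them, and $m+\xi/s_i$ at $\sigma$ and $T$.

\medskip\noindent\textbf{Step 2: the value of a plan at $S_i$.} For a plan $\pi$ with $d$ rights and a stopping time $\nu\ge S$, let $J_\nu(\pi)\coloneqq\rho_{\nu\wedge\tau_d,\tau_d}[\psi(\pi)]$. Let $Q_0\coloneqq1$, and let $Q_i\coloneqq\frac1d\sum_j\ind_{\{\tau_j>S_i\}}$ be the fraction kept after $S_i$. Set $\sigma^*\coloneqq\sigma^{m+\lambda\xi}$. Let $G\in\cf_{S_i}$ be contained in $A_i\cap\{0<Q_i\le s_i\}$. We claim that, on $G$,
\begin{align}
J_{S_i}(\pi)&\le F_{S_i}(Q_i/s_i)+\eps,\label{up}\\
J_{S_i}(\pi)&\ge F_{S_i}(\lambda)-\eps,\quad\text{provided that $Q_i=q_i$ and $\tau_d=\sigma^*$ on $G$.}\label{low}
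\end{align}
Put $r\coloneqq\ind_GQ_i/s_i$. On the event $G\setminus A_{i+1}\in\cf_{S_{i+1}}$, we have $\psi(\pi)=m+r\xi$ and $\tau_d\in\{\sigma,T\}$. By (iv) and \eqref{hat}, $J_{S_{i+1}}(\pi)\le F_{S_{i+1}}(r)$ on this event, with equality under the proviso of \eqref{low}. On $G\cap A_{i+1}$, these two variables differ by at most $2R$. Since $\tau_d\ge S_{i+1}$ on $G$, (iii) and (iv) give, on $G$,
\[
J_{S_i}(\pi)=\rho_{S_i,S_{i+1}}[J_{S_{i+1}}(\pi)],\qquad F_{S_i}(r)=\rho_{S_i,S_{i+1}}[F_{S_{i+1}}(r)].
\]
Now (ii), \eqref{cont} and \eqref{rare} yield \eqref{up} and \eqref{low}, because $\varpi_R(2Rp)\le\eps$.

\medskip\noindent\textbf{Step 3: improving a plan with at most $k$ dates.} Suppose that all $dq_i$ are integers and that $\#\pi\le k$. We define the disjoint events
\[
B_i\coloneqq A_i\cap\{Q_0\in I_0,\dots,Q_{i-1}\in I_{i-1},\ Q_i\notin I_i\}\in\cf_{S_i},\qquad i=1,\dots,n,
\]
and their union $B$. The function $t\mapsto\frac1d\sum_j\ind_{\{\tau_j>t\}}$, $t\in\R$, takes exactly $\#\pi$ positive values, one of which is $1$. As $k+1$ of the sets $I_i$ are disjoint, we cannot have $Q_i\in I_i$ for all $i$. Hence $A_n\subset B$.

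On $B_i$, \eqref{nest} gives $q_i\le Q_{i-1}\le s_i$. Moreover, on $B_i$, the number of indices $j$ with $\tau_j\ge S_i$ is $dQ_{i-1}$. Therefore $\tau_j\ge S_i$ on $B_i$ for all $j>d(1-q_i)$, and in particular for $j=d$. It follows that
\[
\nu\coloneqq\sum_{i=1}^nS_i\ind_{B_i}+\tau_d\ind_{B^c}=\tau_d\wedge\min_i\big(S_i\ind_{B_i}+T\ind_{B_i^c}\big)
\]
is a stopping time, and $B_i\in\cf_\nu$. We define $\pi'$ by $\pi'\coloneqq\pi$ on $B^c$ and, on $B_i$,
\[
\tau_j'\coloneqq\tau_j\wedge S_i\ \text{ if }j\le d(1-q_i),\qquad\tau_j'\coloneqq\sigma^*\ \text{ if }j>d(1-q_i).
\]
As $\tau_j'\wedge\nu=\tau_j\wedge\nu$ and $B_i\in\cf_\nu$, each $\tau_j'$ is a stopping time. So $\pi'$ is a plan with $d$ rights, and $\nu\le\tau_d\wedge\tau_d'$.

On $B_i$, the plan $\pi'$ satisfies the proviso of \eqref{low}, so $J_\nu(\pi')\ge F_{S_i}(\lambda)-\eps$. For the plan $\pi$, there are two cases on $B_i$. Either $Q_i=0$, and then $J_\nu(\pi)=m$. Or $Q_i/s_i\in(0,\alpha]\cup[\beta,1]$, and then \eqref{up} applies. In both cases,
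\[
J_\nu(\pi')-J_\nu(\pi)\ge\Delta_{S_i}-2\eps\ge\eps\quad\text{on }B_i.
\]
On $B^c$, $J_\nu(\pi')=J_\nu(\pi)$. Thus $J_\nu(\pi')\ge J_\nu(\pi)+\eps\ind_{A_n}$. Applying $\rho_{S,\nu}$ and the lower bound in (vi), we get
\[
J_S(\pi')-J_S(\pi)\ge\gamma\coloneqq\varpi_R^{-1}\big(\eps P(A_n|\cf_S)\big).
\]
The variable $\gamma$ depends neither on $\pi$ nor on $d$, and $P(\gamma>0)>0$. This proves the first assertion.

Repeating each coordinate of a plan the same number of times changes neither its value nor its number of dates. Hence every plan can be replaced by one for which all $dq_i$ are integers, and the second assertion follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
\textbf{a)} Sufficiency is Proposition \ref{P1} a). Conversely, suppose that $N(\rho)=1$, and take the reward of Lemma \ref{L1}. Exercising $d-j$ rights at $S$ and $j\ge1$ rights at $\sigma$ gives \eqref{C1} on $\{S<\sigma\}$, with $\lambda=j/d$. On $\{S=\sigma\}$, \eqref{C1} is trivial. By \eqref{cont}, it extends to all $\lambda\in[0,1]$.

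\medskip\noindent\textbf{b)} We let $d\to\infty$ in Proposition \ref{P1} b).

\medskip\noindent\textbf{c)} Suppose that \eqref{C2} fails for some $S,\sigma,m,X$, and put $\xi\coloneqq X-m$. With positive probability, $\max_rF_S(r)>m\vee F_S(0)\vee F_S(1)$. For $\omega$ in this event, the smallest and the largest maximizers $r_1\le r_2$ of $F_S$ lie in $(0,1)$. We choose rational numbers $\beta\in(r_2,1)$ and $\alpha\in(\beta r_1,r_1)$, and then a rational $\lambda$ so close to $r_1$ that
\[
\beta\lambda<\alpha<\lambda<\beta\quad\text{and}\quad\Delta_S(\omega)>0.
\]
There are countably many such triples, so $P(\Delta_S>0)>0$ for one of them.

We take $q_i\coloneqq\lambda\beta^{i-1}$. Then $s_i=\beta^{i-1}$ and $I_i=(\alpha\beta^{i-1},\beta^i)$, and \eqref{nest} holds because $\beta\lambda<\alpha$. Let $\ell\ge1$ be an integer with $\beta^{\ell+1}\le\alpha$. For any $k$, the intervals $I_1,I_{1+\ell},\dots,I_{1+k\ell}$ are pairwise disjoint. Proposition \ref{P2}, with $n=1+k\ell$, gives $N(\rho)>k$.

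\medskip\noindent\textbf{d)} In this case $\hat\rho=\rho$ and $\hat\rho_{S,\sigma}[m]\le m$, so \eqref{C2} coincides with \eqref{C1}.
\end{proof}

\begin{remark}[The assumption on the filtration]
Without the Brownian motion, every value $N(\rho)=k\geq 2$ is possible. Let the filtration be generated by independent symmetric signs $\epsilon_1,\dots,\epsilon_{k-1}$, revealed at fixed times $0<t_1<\dots<t_{k-1}=T$. The operators $\rho_{S,\tau}[X]=-\log E[e^{-X}|\cf_S]$ satisfy (i)--(vii). On each of the $k$ time intervals where the filtration is constant, all exercises can be moved to the most rewarding one among them. Hence $N(\rho)\le k$.

Now fix $1>q_1>\dots>q_{k-1}>0$, and let $\eta(0)=0$ and $\eta(t_i)=\sum_{j\le i}(\epsilon_j+\tanh q_j)$. The function $q\mapsto q\tanh q_j-\log\cosh q$ has its only maximum at $q_j$. By backward induction, the only optimal fraction to hold over the $j$-th toss is $q_j$. As the set of adapted holdings is compact, all nearly optimal plans use $k$ dates. Hence $N(\rho)=k$.
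\end{remark}

\section{The case of $g$-evaluations}\label{S4}
In this section, the filtration is the augmented filtration of $W$. The driver $g(\omega,t,y,z)$ is progressively measurable and satisfies, for a constant $K$,
\begin{equation}\label{Lip}
|g(t,0,0)|\le K,\qquad|g(t,y,z)-g(t,y',z')|\le K(|y-y'|+|z-z'|).
\end{equation}
For $X\in L^2(\cf_\tau)$, we set $\rho_{S,\tau}[X]\coloneqq Y_S$, where $-dY_t=g(t,Y_t,Z_t)dt-Z_tdW_t$ up to time $\tau$, and $Y_\tau=X$. We use the following standard facts (cf.\ \cite{EPQ} and \cite[Chapter 4]{Zhang}), in which $C$ depends only on $K$ and $T$.
\begin{itemize}
\item \emph{Comparison.} If square-integrable processes satisfy $-dY'_t=f_tdt-Z'_tdW_t$ on $[S,\tau]$, with $f_t\ge g(t,Y'_t,Z'_t)$ and $Y'_\tau\ge X$, then $Y'_S\ge\rho_{S,\tau}[X]$.
\item \emph{Linearization.} $\rho_{S,\tau}[X']-\rho_{S,\tau}[X]=E[\Gamma(X'-X)|\cf_S]$ for some $\Gamma>0$ such that $E[\Gamma^2+\Gamma^{-1}|\cf_S]\le C$.
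\item \emph{A priori estimate.} If $(Y,Z)$ solves a BSDE on $[S,\tau]$ with a $K$-Lipschitz driver $f$ and square-integrable data, then
\begin{equation}\label{apriori}
E\Big[\sup_{S\le t\le\tau}Y_t^2+\int_S^\tau Z_t^2dt\,\Big|\,\cf_S\Big]\le C\,E\Big[Y_\tau^2+\Big(\int_S^\tau|f(t,0,0)|dt\Big)^2\,\Big|\,\cf_S\Big].
\end{equation}
\end{itemize}
Properties (i)--(iv) and (vii) are classical. By \eqref{apriori}, $\rho_{S,\tau}[0]$ is uniformly bounded. Linearization then gives (v), since $E[\Gamma|\cf_S]$ is bounded above and away from zero. It also gives (vi), with $\varpi_R(x)=\sqrt{2RCx}$, by the Cauchy--Schwarz inequality. So Theorem \ref{T1} applies.

\subsection{Reading the driver away from the current value}
The representation of \cite{BCHMP} recovers $g(t,w,z)$ from the evaluation of $w+z(W_{t+h}-W_t)$. We add to this position a fair lottery which is resolved almost immediately.

Let $\Lambda$ be a centred probability law on $\R$ with bounded support. Let $z\in\R$, $t<T$, $\mu\in L^\infty(\cf_t)$ and $0<h\le1\wedge(T-t)$. Let $U_h$ be a function of $W_{t+h^3}-W_t$ with law $\Lambda$. We set
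\[
\xi_h\coloneqq U_h+z(W_{t+h}-W_t)\ind_{\{|W_{t+h}-W_t|\le1\}}+\mu h.
\]

\begin{lemma}\label{L2}
Uniformly in $t$, in $\omega$, and for $(w,r,\|\mu\|_\infty)$ in bounded sets,
\begin{equation}\label{expansion}
\rho_{t,t+h}[w+r\xi_h]=w+r\mu h+E\Big[\int_t^{t+h}g(s,w+rU_h,rz)\,ds\,\Big|\,\cf_t\Big]+O(h^{3/2}).
\end{equation}
Moreover, there is a set $\mathcal L\subset[0,T)$ of full Lebesgue measure, depending only on $g$, such that for $t\in\mathcal L$, almost surely as $h=1/n\to0$,
\begin{equation}\label{limit}
h^{-1}\big(\rho_{t,t+h}[w+r\xi_h]-w\big)\longrightarrow r\mu+\int g(t,w+ru,rz)\,\Lambda(du).
\end{equation}
\end{lemma}

The proof is in the Appendix. We would like to take for $\Lambda$ the Dirac mass at some $a\ne0$, but this law is not centred. We therefore compensate by a rare large jump. Its law is chosen so that its contribution is asymptotically \emph{linear} in $r$, whatever the behaviour of $g$ at infinity.

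For an integer $b\ge2$, let $L_b$ have density $u^{-2}/\log b$ on $[b,b^2]$ and the rest of its mass at $0$. Then $E[L_b]=1$, and $P(L_b\neq0)\to0$ as $b\to\infty$. Let $\Lambda_{a,b}$ be the law of $a(1-L_b)$.

\begin{lemma}\label{L3}
Let $f:\R^2\to\R$ be $K$-Lipschitz, let $a\in\R$, and set $c_b\coloneqq E[f(-aL_b,0)]-f(0,0)$. Then, for all $w,z\in\R$ and $r\ge0$,
\[
\int f(w+ru,rz)\,\Lambda_{a,b}(du)-rc_b\longrightarrow f(w+ra,rz)\qquad\text{as }b\to\infty.
\]
\end{lemma}

\begin{proof}
We may assume that $r>0$. Let $\varphi(u)\coloneqq f(-au,0)-f(0,0)$. The variable
\[
f(w+ra-raL_b,rz)-f(w+ra,rz)-\varphi(rL_b)
\]
vanishes on $\{L_b=0\}$ and is bounded by $2K(|w+ra|+r|z|)$. So its expectation tends to $0$. By a change of variable,
\[
E[\varphi(rL_b)]-rc_b=\frac r{\log b}\Big(\int_{rb}^{rb^2}\frac{\varphi(u)}{u^2}du-\int_b^{b^2}\frac{\varphi(u)}{u^2}du\Big).
\]
As $|\varphi(u)|\le K|a|u$, this is at most $2K|a|r|\log r|/\log b$ in absolute value.
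\end{proof}

\begin{proposition}\label{P3}
Let $c,r>0$ with $c\ne r$. Suppose that
\[
\rho_{t,t+h}[cm+r\xi]\le c\,\big(m\vee\rho_{t,t+h}[m+\xi]\big)
\]
for all $0\le t<t+h\le T$, $m\in\R$ and $\xi\in L^\infty(\cf_{t+h})$. Then, $dt\otimes dP$-a.e.,
\[
g(t,y',rz)\le r\,g(t,y,z)\qquad\text{for all }y,y',z\in\R.
\]
\end{proposition}

\begin{proof}
Let $t\in\mathcal L$ and let $y,y',z$ be rational. As $c\ne r$, there are $m,a\in\R$ with $m+a=y$ and $cm+ra=y'$. We apply the hypothesis to $\xi_h$, with $\Lambda=\Lambda_{a,b}$ and $\mu\coloneqq-\int g(t,m+u,z)\Lambda_{a,b}(du)$. By \eqref{limit}, the right-hand side is $cm+o(h)$. Applying \eqref{limit} to the left-hand side, we get
\[
\int g(t,cm+ru,rz)\,\Lambda_{a,b}(du)\le r\int g(t,m+u,z)\,\Lambda_{a,b}(du)\quad\text{a.s.}
\]
For fixed $\omega$, we use Lemma \ref{L3} with $f=g(\omega,t,\cdot,\cdot)$. Subtracting $rc_b$ from both sides and letting $b\to\infty$ gives $g(t,y',rz)\le rg(t,y,z)$ a.s. We conclude by Fubini's theorem and continuity.
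\end{proof}

\subsection{Simultaneous exercise and the linear formula}
\begin{theorem}[One date forces cash-invariance]\label{T2}
Under \eqref{Lip}, $N(\rho)=1$ if and only if, $dt\otimes dP$-a.e., $g$ does not depend on $y$ and
\[
g(t,\lambda z)\le\lambda g(t,z)\qquad\text{for all }z\in\R,\ \lambda\in[0,1].
\]
\end{theorem}

\begin{proof}
Suppose that $N(\rho)=1$. Then \eqref{C1} holds, so Proposition \ref{P3} applies with $c=1$ and with each rational $r=\lambda\in(0,1)$. Hence, a.e., $g(t,y',\lambda z)\le\lambda g(t,y,z)$ for all $y,y',z$ and, by continuity, for all $\lambda\in[0,1]$. The case $\lambda=1$ shows that $g$ does not depend on $y$.

The converse is the usual comparison argument for star-shaped drivers (cf.\ \cite{LRZ,FLRZ}). If $(Y,Z)$ is the solution with terminal value $X$ at $\sigma$, we apply comparison to $((1-\lambda)m+\lambda Y,\lambda Z)$. This gives $\rho_{S,\sigma}[(1-\lambda)m+\lambda X]\le(1-\lambda)m+\lambda\rho_{S,\sigma}[X]$, which implies \eqref{C1}.
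\end{proof}

\begin{remark}
If $g(t,y,0)=0$, then $\rho_{S,\sigma}[m]=m$ for $m\in L^\infty(\cf_S)$, and quasi-convexity of the operators $\rho_{S,\sigma}$ implies \eqref{C1}. So a conditional $g$-expectation with Lipschitz driver cannot be quasi-convex without being cash-invariant.
\end{remark}

We can now say exactly when the formula of the linear case survives.

\begin{theorem}[The linear formula]\label{T3}
Assume \eqref{Lip} and fix $d\ge2$. The identity
\begin{equation}\label{linear}
\esssup_{(\tau_1,\dots,\tau_d)\in\Theta_S^d}\rho_{S,\tau_1\vee\dots\vee\tau_d}[\eta(\tau_1)+\dots+\eta(\tau_d)]=d\,V_1(S)
\end{equation}
holds for every grid, every reward and every $S\in\Theta$ if and only if, $dt\otimes dP$-a.e., $g$ does not depend on $y$ and
\begin{itemize}
\item[a)] for $d=2$: $g(t,2z)=2g(t,z)$ for all $z$;
\item[b)] for $d\ge3$: $g(t,cz)=cg(t,z)$ for all $z$ and all $c\ge0$.
\end{itemize}
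\end{theorem}

\begin{proof}
\textbf{Step 1: sufficiency.} The operators are translation invariant and satisfy $\rho_{S,\tau}[d\cdot X]=d\cdot\rho_{S,\tau}[X]$. So the left-hand side of \eqref{linear} is $d\,V_d(S)$. Moreover, \eqref{C1} holds for $\lambda=1/2$ in case a), and for all $\lambda$ in case b). We conclude by Proposition \ref{P1} a).

\medskip\noindent\textbf{Step 2: two consequences of \eqref{linear}.} We take the reward of Lemma \ref{L1}, with $S=t$, $\sigma=t+h$ and $X=m+\xi$, and we exercise $j$ rights at $t+h$ and the others at $t$. This gives the hypothesis of Proposition \ref{P3}, with $c=d$ and $r=j\in\{1,\dots,d-1\}$. The case $j=1$ shows that $g$ does not depend on $y$. The case $j=d-1$ gives, a.e.,
\begin{equation}\label{dminus}
g(t,(d-1)z)\le(d-1)g(t,z)\qquad\text{for all }z.
\end{equation}
On the same grid, let now the reward be $X$ at $t+h$ and $-R$ at the other dates. If a right is not exercised at $t+h$, the total pay-off is at most $-R+(d-1)\|X\|_\infty$. An early exercise is known at time $t$, and a late one is known at time $t+h$. By (iv) and (v), for $R$ large, neither is profitable, with $d$ rights or with one. So \eqref{linear} reads $\rho_{t,t+h}[d\cdot X]=d\cdot\rho_{t,t+h}[X]$. By \eqref{limit}, with $\Lambda=\delta_0$ and $w=\mu=0$, we get a.e.
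\begin{equation}\label{dhom}
g(t,d\cdot z)=d\cdot g(t,z)\qquad\text{for all }z.
\end{equation}
This settles the case $d=2$.

\medskip\noindent\textbf{Step 3: $d\ge3$.} We fix $z$, and $(t,\omega)$ such that \eqref{dminus} and \eqref{dhom} hold. The continuous function $\kappa(s)\coloneqq e^{-s}g(t,e^sz)$ has period $\log d$ and satisfies $\kappa(s+\log(d-1))\le\kappa(s)$. Both sides have the same integral over a period, so they are equal. As $d$ and $d-1\ge2$ are coprime, the periods $\log d$ and $\log(d-1)$ are incommensurable. Hence $\kappa$ is constant.
\end{proof}

The two cases are different. The Lipschitz driver $g(z)=|z|\sin(2\pi\log_2|z|)$, with $g(0)=0$, satisfies the condition of Theorem \ref{T3} for $d=2$, and for no $d\ge3$.

\subsection{The particular case of time-homogeneous drivers}
Suppose now that $g=g(y,z)$ is deterministic and independent of time. Let $\Phi_t(x)$ be the value at time $t$ of the solution of $\dot x=g(x,0)^+$ started at $x$. We consider the condition
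\begin{equation}\label{G}
g\big((1-\lambda)m+\lambda y,\lambda z\big)\le(1-\lambda)\,g(m,0)^++\lambda\,g(y,z)\quad\text{for all }m,y,z\in\R,\ \lambda\in[0,1].\tag{G}
\end{equation}

\begin{theorem}\label{T4}
Let $g=g(y,z)$ be Lipschitz.
\begin{itemize}
\item[a)] If \eqref{G} holds, then $N(\rho)=1$ when $g(\cdot,0)\le0$, and $N(\rho)=2$ otherwise. Moreover,
\[
V_\infty(S)=\esssup_{\tau\in\Theta_S}\rho_{S,\tau}\big[\Phi_{T-\tau}(\eta(\tau))\big].
\]
\item[b)] If \eqref{G} fails, then $N(\rho)=\infty$. Moreover, there is an integer $d_0$, depending only on $g$, such that for each $d>d_0$ some grid, some reward and some $S\in\Theta$ satisfy
\[
P\big(V_d^{d-d_0}(S)<V_d(S)\big)>0.
\]
\end{itemize}
\end{theorem}

\begin{proof}
\textbf{a)} Let $S\le\tau$ and $m\in L^\infty(\cf_S)$, and let $(Y,Z)$ be the solution with terminal value $X$ at $\tau$. The process $M_t\coloneqq\Phi_{T-t}(m)$, $t\ge S$, satisfies $-dM_t=g(M_t,0)^+dt$ and $M_\tau\ge m$. By \eqref{G}, comparison applies to $((1-\lambda)M+\lambda Y,\lambda Z)$ and gives
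\begin{equation}\label{super}
\rho_{S,\tau}[(1-\lambda)m+\lambda X]\le(1-\lambda)\Phi_{T-S}(m)+\lambda\rho_{S,\tau}[X].
\end{equation}
The variable $\rho_{S,T}[m]$ is obtained by solving $\dot x=g(x,0)$ from $m$ for a time $T-S$. The sign of $g(x,0)$ is constant along this solution. Hence
\begin{equation}\label{flow}
\Phi_{T-S}(m)=m\vee\rho_{S,T}[m]=\rho_{S,S^m}[m].
\end{equation}
For $\sigma\ge S$ and $X\in L^\infty(\cf_\sigma)$, we apply \eqref{super} with $\tau=\sigma^{(1-\lambda)m+\lambda X}$. By \eqref{hat}, $\rho_{S,T}[m]\le\hat\rho_{S,\sigma}[m]$ and $\rho_{S,\tau}[X]\le\hat\rho_{S,\sigma}[X]$. Together with \eqref{flow}, this gives \eqref{C2}. So $N(\rho)\le2$ and $V_\infty(S)=D(S)$.

By \eqref{super} with $\lambda=0$, we have $\rho_{\tau,\nu}[\eta(\tau)]\le\Phi_{T-\tau}(\eta(\tau))$ for $\tau\le\nu$. By \eqref{flow}, equality holds for $\nu=\tau^{\eta(\tau)}\in\Theta_\tau$. The formula for $V_\infty(S)$ follows by consistency.

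If $g(\cdot,0)\le0$, then $\Phi_t$ is the identity and \eqref{super} gives \eqref{C1}. If $g(m,0)>0$ for some $m\in\R$, the condition of Theorem \ref{T2} fails.

\medskip\noindent\textbf{b) Step 1: a position with a unique best fraction.} Suppose that \eqref{G} fails at $(m,y,z,\lambda_0)$. Then $\lambda_0\in(0,1)$. Let $a\coloneqq y-m$ and, for $\mu\in\R$,
\[
f_\mu(r)\coloneqq\mu r+\int g(m+ru,rz)\,\Lambda_{a,b}(du),\qquad r\in[0,1].
\]
We have $f_\mu(0)=g(m,0)$. The quantity $f_\mu(\lambda_0)-\lambda_0f_\mu(1)$ does not depend on $\mu$. By Lemma \ref{L3}, it exceeds $(1-\lambda_0)g(m,0)^+$ for $b$ large, and we fix such a $b$. For the value of $\mu$ such that $f_\mu(1)=g(m,0)^+$, we obtain
\[
f_\mu(\lambda_0)>0\vee f_\mu(0)\vee f_\mu(1).
\]
This remains true for nearby values of $\mu$. Among them, we choose one at which the convex function $\mu\mapsto\max_rf_\mu(r)$ is differentiable. Every maximizer of $f_\mu$ is a subgradient of this function. So $f_\mu$ has a unique maximizer $\lambda$, with $\lambda\in(0,1)$ and $f_\mu(\lambda)>0$.

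\medskip\noindent\textbf{Step 2: replication.} We choose a positive integer $d_0$ with $d_0/(d_0+1)>\lambda$. For $d>d_0$, let $n\coloneqq d-d_0$ and $q_i\coloneqq1-i/d$, $0\le i\le n$. Then $q_i<q_{i-1}<q_i/\lambda$ for $1\le i\le n$. As $\alpha\uparrow\lambda$ and $\beta\downarrow\lambda$, the interval $I_i$ of Proposition \ref{P2} shrinks to $\{q_i\}$. We can thus fix $\alpha$ and $\beta$ such that \eqref{nest} holds and $I_0,\dots,I_n$ are pairwise disjoint.

We take $S=t=T-h$, $\sigma=T$ and $\xi=\xi_h$, built from $\Lambda_{a,b}$, $z$ and $\mu$. By \eqref{expansion},
\[
F_S(r)=m+hf_\mu(r)+O(h^{3/2}),\qquad\text{uniformly in }r\in[0,1].
\]
Hence $\Delta_S>0$ for $h$ small. Proposition \ref{P2}, with $k=n$, gives the strict inequality in b), and also $N(\rho)>d-d_0$. As $d$ is arbitrary, $N(\rho)=\infty$.
\end{proof}

\section{Examples of non-linear operators}\label{S5}
\subsection{Some drivers}
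\textbf{Risk aversion with a cost of waiting.} Let $g(z)=c-\sqrt{1+z^2}$. For $c\le0$, Theorem \ref{T2} gives $N(\rho)=1$. So simultaneous exercise loses nothing, although the driver is strictly concave and exercising is free. For $c>0$ and $\lambda\in(0,1)$, the difference $g(\lambda z)-\lambda g(z)$ tends to $(1-\lambda)c>(1-\lambda)g(0)^+$ as $z\to\infty$. Hence \eqref{G} fails and $N(\rho)=\infty$.

\medskip\noindent\textbf{Discounting.} Every convex Lipschitz driver $g(y,z)$ satisfies \eqref{G}. So does the concave driver $g(y,z)=-\delta y-\kappa|z|$ with $\kappa\ge0$, for which $N(\rho)=1$ if $\delta=0$, and $N(\rho)=2$ otherwise. For $g(y,z)=-y^+$, which discounts gains but not losses, \eqref{G} fails at $(m,y,\lambda)=(-1,1,1/2)$, and $N(\rho)=\infty$.

\subsection{Dynamic concave utilities}
Suppose that $\rho$ satisfies (i)--(vii), is concave and translation invariant, and that $\rho_{S,\tau}[0]=0$. Taking $m=\rho_{S,\sigma}[X]$, we see that \eqref{C1} is equivalent to $\rho_{S,\sigma}[\lambda X]\le\lambda\rho_{S,\sigma}[X]$ for $\lambda\in[0,1]$. Concavity gives the reverse inequality. By Theorem \ref{T1}, $N(\rho)=1$ if $\rho$ is positively homogeneous, and $N(\rho)=\infty$ otherwise.

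\subsection{Certainty equivalents}
Let $\rho_{S,\tau}[X]=u^{-1}(E[u(X)|\cf_S])$, where $u\in C^1(\R)$ and $u'>0$. Properties (i)--(vii) hold, with $\varpi_R$ linear. If $u$ is convex, then \eqref{C1} holds.

Conversely, suppose that \eqref{C1} holds. Let $X$ be a bounded function of $W_T$, and let $m=u^{-1}(E[u(X)])$. Then $E[u(m+\lambda(X-m))]\le u(m)$ for $\lambda\in[0,1]$. Differentiating at $\lambda=0$ gives $E[X]\le m$, that is, $u(E[X])\le E[u(X)]$. So $u$ is convex.

Thus $N(\rho)=1$ if $u$ is convex, and $N(\rho)=\infty$ otherwise. These operators are in general not translation invariant. In the Brownian filtration, for smooth $u$, they correspond to the quadratic driver $u''(y)z^2/(2u'(y))$. Hence Theorem \ref{T2} does not extend to quadratic drivers.

\section{Appendix}
\begin{proof}[Proof of Lemma \ref{L2}]
We write $E_t$ for $E[\,\cdot\,|\cf_t]$. We have
\[
E_t\big[(W_{t+h}-W_t)^2\ind_{\{|W_{t+h}-W_t|>1\}}\big]\le E[(W_{t+h}-W_t)^6]=15h^3.
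\]
By linearization, removing the indicator from $\xi_h$ changes the left-hand side of \eqref{expansion} by $O(h^{3/2})$. So we remove it.

By martingale representation, $U_h=\int_t^{t+h}\zeta_sdW_s$, where $\zeta=0$ after $t+h^3$ and $E_t\int_t^{t+h}\zeta_s^2ds=\int u^2\Lambda(du)$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{zeta}
E_t\Big[\Big(\int_t^{t+h}|\zeta_s|ds\Big)^2\Big]=O(h^3).
\end{equation}
Let $M_s\coloneqq\int_t^s(\zeta_v+z)dW_v$, so that $E_t[M_s^2]=O(1)$. Let $(Y,Z)$ be the solution on $[t,t+h]$ with terminal value $w+rM_{t+h}+r\mu h$. The pair
\[
\tilde Y\coloneqq Y-w-rM,\qquad\tilde Z\coloneqq Z-r(\zeta+z)
\]
solves a BSDE with terminal value $r\mu h$. Its driver is $K$-Lipschitz, and is equal to $g(s,w+rM_s,r(\zeta_s+z))$ at the origin. By \eqref{Lip}, \eqref{apriori} and \eqref{zeta},
\[
E_t\Big[\sup_{t\le s\le t+h}\tilde Y_s^2+\int_t^{t+h}\tilde Z_s^2ds\Big]=O(h^2).
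\]
Moreover, $|M_s-U_h|\le2\|U_h\|_\infty\ind_{\{s<t+h^3\}}+|z|\,|W_s-W_t|$. These estimates and \eqref{zeta} give
\begin{multline*}
E_t\int_t^{t+h}\big(|Y_s-w-rU_h|+|Z_s-rz|\big)ds\\
\le E_t\int_t^{t+h}\big(|\tilde Y_s|+|\tilde Z_s|+|r|\,|M_s-U_h|+|r|\,|\zeta_s|\big)ds=O(h^{3/2}).
\end{multline*}
Since $Y_t=w+r\mu h+E_t\int_t^{t+h}g(s,Y_s,Z_s)ds$, the expansion \eqref{expansion} follows from \eqref{Lip}.

By Lebesgue's differentiation theorem and Fubini's theorem, there is a set $\mathcal L$ of full measure such that, for each $t\in\mathcal L$, almost surely,
\[
\frac1h\int_t^{t+h}|g(s,y,z')-g(t,y,z')|\,ds\longrightarrow0\qquad\text{for all rational }(y,z').
\]
By \eqref{Lip}, for $(y,z')$ in a bounded set, this convergence is uniform and dominated by a constant. By conditional dominated convergence, we may replace $g(s,\cdot,\cdot)$ by $g(t,\cdot,\cdot)$ in \eqref{expansion}, at a cost which is almost surely $o(h)$ along $h=1/n$. As $U_h$ is independent of $\cf_t$ and has law $\Lambda$, we obtain \eqref{limit}.
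\end{proof}

\end{document}
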